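# On the Logarithmic Price of Linear Properties in Randomized, Approximately Consistent Surrogate Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex surrogates that elicit nonlinear properties of the conditional label distribution can be calibrated in far fewer dimensions than those that elicit linear properties. We determine how much of this advantage remains when an additional excess risk $\eta$ is tolerated and the surrogate may be drawn at random before training. For $n$ labels, we construct a random least-squares surrogate of dimension $O(d\eta^{-2}\log n)$ that does not depend on the target loss. For every finite loss with values in $[0,1]$, and a suitable prediction map, its expected limiting excess risk on each data distribution exceeds by at most $\eta$ the best worst-case guarantee of $d$-dimensional convex surrogates. This dimension is optimal up to an absolute constant when $d\ge3$, $\eta\le1/640$ and $n\ge(d/\eta^2)^2$. In contrast, a single fixed linear property can need $\Omega(n)$ dimensions. We also give a version with exact calibration, with high probability, under margin conditions.

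**Keywords:** Surrogate risk minimization, convex surrogates, property elicitation, linear properties, quantiles, label embeddings.

## 1. Introduction

A basic question about a multiclass or structured prediction problem is how many real-valued functions must be learned in order to solve it by convex surrogate minimization (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Agarwal and Agarwal (2015) related this number to the property of the conditional label distribution that the surrogate elicits. Linear properties, which underlie the least-squares surrogates of Ramaswamy et al. (2013), need essentially the affine dimension of the loss matrix. Nonlinear properties can do much better. For ordinal regression on $n$ labels, one quantile replaces about $n$ expectations, and vectors of quantiles give small surrogates under low-noise conditions. In this paper we ask how much nonlinear properties can save, over all losses and all convex surrogates, when a small excess risk is acceptable.

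For finite losses with values in $[0,1]$, and surrogates that may be randomized or chosen for the data distribution, we show that the saving in worst-case guarantees is at most a factor $O(\eta^{-2}\log n)$, where $\eta$ is the additional excess risk. The bound is attained by least-squares regression onto a heavy-tailed random label embedding, and the same embedding serves every loss. We prove a lower bound that matches in all three parameters when the competing dimension $d$ is at least $3$, $\eta\le1/640$ and $n\ge(d/\eta^2)^2$. We also show that the result fails for a fixed embedding that must work on all distributions at once.

The upper bound compares surrogates with predictors that observe independent labels. A vector of $m$ random quantiles simulates $m$ labels. Conversely, $O(d/\eta^2)$ labels match, to within $\eta$, the worst-case guarantee of all $d$-dimensional convex surrogates, with no smoothness or Lipschitz assumption. Finally, each label can be extracted from logarithmically many expectations.

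Approximate consistency was studied by Osokin et al. (2017) and Struminsky et al. (2018). Low-dimensional least-squares surrogates are known for sparse label vectors (Hsu et al., 2009), for the 0-1 loss under low noise (Nueve et al., 2024), and approximately for the Jaccard loss (Zhang, 2026). Each of these uses the structure of its target. Chornomaz et al. (2024) proved topological lower bounds on the dimension of deterministic convex reductions for binary concept classes, and showed that randomness can shrink half-space representations. Our comparison covers every bounded finite loss. Its proof borrows from linear sketching and sparse recovery, and we credit these ideas where they are used.

**Notation.** Let $[n]=\{1,\dots,n\}$, with $n\ge2$ throughout, and let $\Delta_n$ be the probability simplex. The standard basis vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of a set $S$. An unmarked norm is Euclidean. We write $\mathrm{TV}$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information in nats. All implied constants are absolute.

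## 2. Preliminaries and Background

Section 2.1 defines the excess risk that a surrogate leaves in the limit. Section 2.2 recalls the two families of properties that we use.

### 2.1. Convex Surrogates and Residual Regret

A *loss* is a function $\ell:[n]\times[k]\to[0,1]$ of a label and a prediction. For $\mathbf p\in\Delta_n$, let
$$L_{\mathbf p}(t)=\sum_y p_y\ell(y,t),\qquad \mathrm{reg}_{\mathbf p}(t)=L_{\mathbf p}(t)-\min_{t'}L_{\mathbf p}(t').$$
A *$d$-dimensional convex surrogate* consists of a function $\psi:[n]\times\mathbb R^d\to\mathbb R_+$, convex in its second argument, and a Borel map $\mathrm{pred}:\mathbb R^d\to[k]$. Write $\Psi_{\mathbf p}(\mathbf u)=\sum_yp_y\psi(y,\mathbf u)$. The predictions that can persist along a minimizing sequence form the nonempty set
$$T_{\mathbf p}=\Big\{t:\inf_{\mathbf u:\,\mathrm{pred}(\mathbf u)=t}\Psi_{\mathbf p}(\mathbf u)=\inf_{\mathbf u}\Psi_{\mathbf p}(\mathbf u)\Big\}.$$
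The *residual regret* of the surrogate is
$$\mathrm{res}(\mathbf p)=\max_{t\in T_{\mathbf p}}\mathrm{reg}_{\mathbf p}(t).$$
This is a Borel function, since the infima are upper semicontinuous in $\mathbf p$. The surrogate is *$\ell$-calibrated over $\mathcal P\subseteq\Delta_n$*, in the usual sense, exactly when $\mathrm{res}=0$ on $\mathcal P$. If $\Psi_{\mathbf p}$ has a unique minimizer $\mathbf u^*$ and $\mathrm{pred}$ is constant near $\mathbf u^*$, convexity gives $T_{\mathbf p}=\{\mathrm{pred}(\mathbf u^*)\}$.

In supervised learning, let $\mathbf p(X)$ be the conditional label distribution at a random instance $X$, and let $\pi$ be its law. Suppose the surrogate risks of functions $\mathbf f_j$ tend to the infimum over all measurable functions. The conditional surrogate regrets then tend to zero in probability, so $\mathrm{pred}(\mathbf f_j(X))\in T_{\mathbf p(X)}$ with probability tending to one. The limiting excess $\ell$-risk is therefore at most $\mathbf E_{\mathbf p\sim\pi}[\mathrm{res}(\mathbf p)]$.

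A *random surrogate* is a pair $(\psi,\mathrm{pred})$ that depends on a seed, drawn once and independently of the data. If $\mathbf E[\mathrm{res}(\mathbf p)]\le\epsilon$ for each $\mathbf p$, then its expected limiting excess risk is at most $\epsilon$ on each data distribution.

### 2.2. Linear Properties and Quantiles

A $D$-dimensional *linear property* is a map $\mathbf p\mapsto\mathbf A\mathbf p$ with $\mathbf A\in\mathbb R^{D\times n}$. It is elicited by the *least-squares surrogate* $\psi(y,\mathbf u)=\|\mathbf u-\mathbf A\mathbf e_y\|^2$. Taking $\mathbf A$ to be the identity and $\mathrm{pred}(\mathbf u)\in\operatorname{argmin}_t\sum_yu_y\ell(y,t)$ gives a surrogate of dimension $n$ that is calibrated over $\Delta_n$.

The quantiles at levels $\alpha_1,\dots,\alpha_m\in(0,1)$ are elicited by the convex function
$$\psi(y,\mathbf u)=\sum_{j=1}^m\big((1-\alpha_j)(u_j-y)_++\alpha_j(y-u_j)_+\big).\tag{1}$$
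Agarwal and Agarwal (2015) used equally spaced levels. We will use random ones.

## 3. Comparing Linear and Nonlinear Properties

Our benchmark allows the surrogate to be designed with full knowledge of the law $\pi$.

**Definition 1 (Best guarantee in a given dimension)** *For a loss $\ell$, let*
$$\mathrm{Cvx}_d(\ell)=\sup_\pi\ \inf_{(\psi,\mathrm{pred})}\ \mathbf E_{\mathbf p\sim\pi}[\mathrm{res}(\mathbf p)],$$
*where $\pi$ ranges over distributions on $\Delta_n$ and the infimum is over $d$-dimensional convex surrogates. Define $\mathrm{Lin}_D(\ell)$ in the same way, using only $D$-dimensional least-squares surrogates.*

Any worst-case guarantee of a fixed or random $d$-dimensional convex surrogate is at least $\mathrm{Cvx}_d(\ell)$. In particular, $\mathrm{Cvx}_d(\ell)=0$ if such a surrogate is calibrated over $\Delta_n$. The following is our main result.

**Theorem 2 (The price of linearity)** *There are absolute constants $c,C>0$ such that the following hold.*

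*(a) For $d\ge1$ and $\eta\in(0,1)$, there is a random matrix $\mathbf A\in\mathbb R^{D\times n}$ with*
$$D\le C\,d\,\eta^{-2}\ln n,$$
*whose law depends only on $(n,d,\eta)$, with the following property. For every loss $\ell$ on $n$ labels there is a map $\mathrm{pred}$, depending on $\ell$ and the seed, for which the least-squares surrogate satisfies*
$$\mathbf E[\mathrm{res}(\mathbf p)]\le\mathrm{Cvx}_d(\ell)+\eta\qquad\forall\,\mathbf p\in\Delta_n.$$
*In particular, $\mathrm{Lin}_D(\ell)\le\mathrm{Cvx}_d(\ell)+\eta$.*

*(b) Let $d\ge3$, $0<\eta\le1/640$ and $n\ge d/\eta^2$. Some loss $\ell$ on $n$ labels has a $d$-dimensional convex surrogate calibrated over $\Delta_n$, and yet*
$$\mathrm{Lin}_D(\ell)\ge\eta\qquad\text{whenever}\qquad D<c\,d\,\eta^{-2}\ln(n\eta^2/d).$$

*(c) Let $n\ge4$. Some loss on $n$ labels has a $3$-dimensional convex surrogate calibrated over $\Delta_n$, and yet every fixed least-squares surrogate of dimension at most $n/8$ has $\mathrm{res}(\mathbf p)>1/200$ for some $\mathbf p$.*

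In the range of (b), the dimensions in (a) and (b) agree up to a constant once $n\ge(d/\eta^2)^2$. The proofs of (b) and (c) use only the value $\mathrm{pred}(\mathbf A\mathbf p)$, so they apply to every strictly proper scoring rule for a linear property. The theorem concerns dimension and limiting excess risk. It does not bound the rate at which the regression function can be learned or the cost of computing $\mathrm{pred}$.

The proof of (a) passes through a third quantity. Let
$$\mathrm{Lab}_m(\ell)=\min_h\ \max_{\mathbf p\in\Delta_n}\ \mathbf E\big[\mathrm{reg}_{\mathbf p}(h(Y_1,\dots,Y_m))\big],$$
where the $Y_i$ are independent with law $\mathbf p$ and $h:[n]^m\to[k]$ ranges over randomized rules. These rules form a compact convex set of stochastic matrices, so the minimum is attained. The repeated labels are only a device of the analysis: all our surrogates are trained on examples with one label each.

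## 4. Surrogates via Nonlinear Properties

We first show that $m$ quantiles do as well as $m$ labels (Section 4.1). We then prove a converse for all convex surrogates (Section 4.2).

### 4.1. Vectors of Random Quantiles

The first direction is inverse transform sampling.

**Proposition 3 (Random quantiles simulate labels)** *Draw the levels in Eq. (1) independently and uniformly from $(0,1)$. Given a rule $h$, let $\mathrm{pred}$ round each coordinate to a nearest label and then apply $h$. For every $\mathbf p$, the variable $\mathrm{res}(\mathbf p)$ has the law of $\mathrm{reg}_{\mathbf p}(h(Y_1,\dots,Y_m))$, with $Y_i$ i.i.d. from $\mathbf p$. Hence $\mathrm{Cvx}_m(\ell)\le\mathrm{Lab}_m(\ell)$.*

**Proof** Include the randomness of $h$ in the seed. Let $F$ be the distribution function of $\mathbf p$. Almost surely no $\alpha_j$ is a value of $F$. The minimizer of $\Psi_{\mathbf p}$ is then unique, with coordinates $\min\{y:F(y)>\alpha_j\}$. These are i.i.d. from $\mathbf p$, and $\mathrm{pred}$ is constant near this point. ■

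**Example 1 (Jaccard loss)** For subsets of $s$ tags, Zhang (2026) showed that exact calibration for the Jaccard loss needs dimension at least $2^{s-1}$, and that dimension $O(s/\eta^2)$ gives regret $\eta$ uniformly in $\mathbf p$. With the convention that two empty sets have score one, the Jaccard score is a nonnegative inner product of unit vectors. The regret of the empirical maximizer is thus at most $\sqrt2$ times the error of an empirical mean of unit vectors, so $\mathrm{Lab}_m\le\sqrt{2/m}$. If the guarantee is required only in expectation over the seed, $\lceil2/\eta^2\rceil$ quantiles therefore suffice for every $s$.

### 4.2. A Limit on All Convex Surrogates

An exact minimizer can encode an entire sample in one real number. We prevent this by giving the sample points random weights, as in the Bayesian bootstrap (Rubin, 1981).

Let $\phi_1,\dots,\phi_N:\mathbb R^d\to\mathbb R$ be strongly convex. For a nonzero vector $\boldsymbol\alpha$ of nonnegative integers, let $P_{\boldsymbol\alpha}$ be the law of the minimizer of $\sum_iw_i\phi_i$, where the $w_i$ are independent Gamma variables of shape $\alpha_i$ and scale one. Shape zero means $w_i=0$.

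**Lemma 4 (Randomly weighted minimizers)** *If $N>2d$, then*
$$\frac1N\sum_{i=1}^N\mathrm{TV}\big(P_{\mathbf 1-\mathbf e_i},P_{\mathbf 1+\mathbf e_i}\big)\le2\sqrt{\frac dN},\tag{2}$$
*and, as measures,*
$$P_{\mathbf 1}\le\binom{N+d}{3d}\sum_{S\subseteq[N],\,|S|=2d}P_{\mathbf 1_S}.\tag{3}$$

The proof is in Appendix A. We combine Eq. (2) with a standard leave-one-out argument (see, e.g., Haghifam et al., 2022).

**Theorem 5 (Labels simulate convex surrogates)** *For every loss $\ell$ and all $d,m\ge1$,*
$$\mathrm{Lab}_m(\ell)\le\mathrm{Cvx}_d(\ell)+2\sqrt{\frac d{m+1}}.$$

**Proof** Put $N=m+1$. We may assume $N>4d$, as the claim is otherwise trivial. The expected regret of a rule is affine in the rule and continuous in $\mathbf p$. By the minimax theorem, there is a prior $\mu$ on $\Delta_n$ under which every rule has expected regret at least $\mathrm{Lab}_m(\ell)$.

Draw $\mathbf p\sim\mu$, labels $Y_1,\dots,Y_N$ i.i.d. from $\mathbf p$, and independent standard exponentials $w_1,\dots,w_N$. Put $W=\sum_iw_i$, and let $\pi$ be the law of
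$$\mathbf q=\frac1W\sum_{i=1}^Nw_i\mathbf e_{Y_i}.\tag{4}$$

Fix any $d$-dimensional convex surrogate. For $\lambda>0$, let $t_\lambda(\mathbf q)$ be the value of $\mathrm{pred}$ at the minimizer of $\Psi_{\mathbf q}+\lambda\|\cdot\|^2$. Let $h_\lambda$ be the rule that applies $t_\lambda$ to the exponentially weighted empirical distribution of its $m$ labels.

Condition on $\mathbf p$ and the labels, and take $\phi_i=\psi(Y_i,\cdot)+\lambda\|\cdot\|^2$. Multiplying the exponential density by $w_i$ gives the Gamma density of shape two. Since $\ell$ takes values in $[0,1]$, Eq. (2) yields
$$\frac1N\sum_i\int\ell(Y_i,\mathrm{pred}(\mathbf u))\,dP_{\mathbf 1-\mathbf e_i}(\mathbf u)\le\mathbf E_{\mathbf w}\Big[\frac1N\sum_iw_i\,\ell(Y_i,t_\lambda(\mathbf q))\Big]+2\sqrt{\frac dN}.$$

Now average over $\mathbf p$ and the labels. The law $P_{\mathbf 1-\mathbf e_i}$ does not involve $Y_i$, so the left side becomes $\mathbf E[L_{\mathbf p}(h_\lambda)]$. The sum $W$ has mean $N$ and is independent of $\mathbf q$, so the first term on the right becomes $\mathbf E[L_{\mathbf q}(t_\lambda(\mathbf q))]$. Also $\mathbf E[\mathbf q\mid\mathbf p]=\mathbf p$, which gives $\mathbf E[\min_tL_{\mathbf q}(t)]\le\mathbf E[\min_tL_{\mathbf p}(t)]$. Therefore
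$$\mathrm{Lab}_m(\ell)\le\mathbf E\big[\mathrm{reg}_{\mathbf q}(t_\lambda(\mathbf q))\big]+2\sqrt{d/N}.$$

As $\lambda\to0$, the regularized minimizers form a minimizing sequence for $\Psi_{\mathbf q}$. Thus $t_\lambda(\mathbf q)\in T_{\mathbf q}$ for all small $\lambda$. By the reverse Fatou lemma, the limit superior of the last expectation is at most $\mathbf E_\pi[\mathrm{res}]$. The law $\pi$ does not depend on the surrogate, so we may take the infimum over surrogates. ■

With Proposition 3, this shows that $\lceil4d/\eta^2\rceil$ random quantiles achieve $\mathrm{Cvx}_d(\ell)+\eta$ for every loss.

## 5. Surrogates via Linear Properties

We now replace the quantiles by expectations (Section 5.1), show that the resulting dimension is optimal (Section 5.2), and treat low-noise conditions (Section 5.3).

### 5.1. A Linear Property for All Losses

Linear sketches can sample a coordinate of a vector in proportion to its magnitude. The next lemma is a real-valued version of the perfect sampler of Jayaram and Woodruff (2018), and draws on stable projections (Indyk, 2006) and precision sampling (Andoni et al., 2011). We need a decoder that is locally constant, and give a self-contained proof in Appendix B.

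**Lemma 6 (A linear property simulates labels)** *Let $m\ge1$ and $\delta\in(0,\frac12]$. There are a random matrix $\mathbf A\in\mathbb R^{D\times n}$ and a random Borel map $\mathrm{dec}:\mathbb R^D\to[n]^m$, with*
$$D=O\big((m+\log(1/\delta))\log(nm/\delta)\big),$$
*such that the following holds for every $\mathbf p\in\Delta_n$. The seed can be coupled with i.i.d. labels $Y_1,\dots,Y_m\sim\mathbf p$ so that, with probability at least $1-\delta$, the map $\mathrm{dec}$ equals $(Y_1,\dots,Y_m)$ on a neighborhood of $\mathbf A\mathbf p$.*

**Proof (of Theorem 2(a))** Let $m=\lceil16d/\eta^2\rceil$. If $m>n$, use the identity matrix. Otherwise apply Lemma 6 with $\delta=\eta/2$. Then $1/\delta\le m\le n$, so $D=O(m\log n)$. Given $\ell$, take a rule $h$ attaining $\mathrm{Lab}_m(\ell)$, with independent randomness, and set $\mathrm{pred}=h\circ\mathrm{dec}$. By Theorem 5,
$$\mathbf E[\mathrm{res}(\mathbf p)]\le\mathrm{Lab}_m(\ell)+\eta/2\le\mathrm{Cvx}_d(\ell)+\eta.$$
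For each $\pi$, some seed does at least as well as the average, which gives the bound on $\mathrm{Lin}_D(\ell)$. ■

**Example 2 (Arbitrary structured losses)** Empirical risk minimization over $k\ge2$ predictions gives $\mathrm{Lab}_m(\ell)\le\sqrt{\ln k/(2m)}$. By the same argument, every loss has a random least-squares surrogate of dimension $O(\eta^{-2}\log k\log n)$ with expected residual regret at most $\eta$ at each $\mathbf p$. This is polynomial in the description lengths of labels and predictions, whatever the rank of the loss matrix.

### 5.2. Lower Bound on Dimension of Linear Properties

We use a loss for which one part of the distribution specifies which expectation of the other part matters. Let $G$ be a vector space of size $M$ over $\mathbb F_2$, with characters $\chi_a(z)=(-1)^{a\cdot z}$. There are $2M$ labels: a *pointer* for each $a\in G$ and a *datum* for each $z\in G$. The predictions are $\bot$ and the pairs $(a,b)\in G\times\{\pm1\}$. Define the utility
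$$U(y,\bot)=\frac34,\qquad U(y,(a,b))=\begin{cases}1&\text{if $y$ is the pointer $a$},\\0&\text{if $y$ is another pointer},\\ b\chi_a(z)/4&\text{if $y$ is the datum $z$},\end{cases}$$
and the loss $\ell_0=(1-U)/2$.

**Lemma 7 (A three-dimensional calibrated surrogate)** *For every $M$, the loss $\ell_0$ has a $3$-dimensional convex surrogate calibrated over $\Delta_{2M}$.*

The surrogate elicits a median to find the pointer, and two expectations that depend on this median. Joint losses for a property together with a quantity depending on it appear in Frongillo and Kash (2021). Our construction is in Appendix C.

For linear properties we use the following bound. Superposing independent signals at geometrically decreasing scales is the idea behind the sparse recovery lower bound of Do Ba et al. (2010). The entropy formulation parallels the dimension theory of self-similar measures (Feng and Hu, 2009).

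**Lemma 8 (Information in a linear property)** *Let $Z^0,Z^1,\dots$ be i.i.d. with finitely many values, each value $Z$ specifying some $\mathbf q^Z\in\Delta_n$. Let $\rho\in(0,1)$ and $\mathbf q=(1-\rho)\sum_{l\ge0}\rho^l\mathbf q^{Z^l}$. For every $\mathbf A\in\mathbb R^{D\times n}$,*
$$I(Z^0;\mathbf A\mathbf q)\le D\ln(1/\rho).$$

**Proof** The bounded vector $V=\mathbf A\mathbf q$ satisfies $V=(1-\rho)\mathbf A\mathbf q^{Z^0}+\rho V'$, where $V'$ has the law of $V$ and is independent of $Z^0$. Let $\zeta$ be an independent standard Gaussian vector, and let $\mathsf h$ denote differential entropy. For $\sigma>0$,
$$I(Z^0;V+\sigma\zeta)=\mathsf h(V+\sigma\zeta)-\mathsf h\big(V'+(\sigma/\rho)\zeta\big)+D\ln(1/\rho).$$
The difference of entropies is nonpositive, since adding independent noise cannot decrease entropy. Let $\sigma\to0$ and use the lower semicontinuity of mutual information. ■

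Appendix D takes $\lfloor d/3\rfloor$ copies of $\ell_0$ and lets $Z^0$ consist of $\Theta(d/\eta^2)$ random data labels. Regret at most $\eta$ then forces $\mathbf A\mathbf q$ to place a constant fraction of these labels in short lists, and Lemma 8 gives Theorem 2(b). Part (c) is proved there too.

### 5.3. Calibrated Surrogates under Low-Noise Conditions

A convex surrogate might be useful only under a noise condition, in which case Theorem 2 says little about it. We now give a comparison for this case, with exact calibration and one more logarithmic factor.

Say that $\mathcal P\subseteq\Delta_n$ has *margin* $\gamma$ if each $\mathbf p\in\mathcal P$ has an optimal prediction $t^*(\mathbf p)$ and every other prediction has regret at least $\gamma$. Let $\mathcal P^\sigma$ consist of the $\mathbf q\in\Delta_n$ with $\|\mathbf q-\mathbf p\|_1\le\sigma$ for some $\mathbf p\in\mathcal P$.

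**Theorem 9 (Linear properties under margin conditions)** *Let $\mathcal P$ have margin $\gamma\in(0,1]$, and let $0<\sigma\le\gamma/2$ and $\delta\in(0,\frac12]$. Suppose that for every distribution $\pi$ on $\mathcal P^\sigma$, some $d$-dimensional convex surrogate is calibrated over a set of $\pi$-probability at least $\frac12$. Then $t^*$ takes at most*
$$K=5\,(6n/\sigma^2)^{7d}$$
*values on $\mathcal P$. Moreover, with $m=\lceil2\gamma^{-2}\ln(2K/\delta)\rceil$, there are a random quantile surrogate of dimension $m$ and a random least-squares surrogate of dimension $O(m\log(n/\delta))$, each of which is calibrated at any given $\mathbf p\in\mathcal P$ with probability at least $1-\delta$.*

The proof is in Appendix E. The hypothesis holds in particular if one $d$-dimensional convex surrogate is calibrated over $\mathcal P^\sigma$. When $\sigma$ and $\delta$ are at least inverse polynomial in $n$, the least-squares dimension is $O(d\gamma^{-2}\log^2n)$, with a constant depending on the polynomial.

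## Appendix A. Proof of Lemma 4

We use two classical facts. Marginals and one-dimensional survival functions of log-concave densities are log-concave (Prékopa, 1973). A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq\mathbf Q\succ0$, has covariance at most $\mathbf Q^{-1}$ (Brascamp and Lieb, 1976). Let $\nu$ be the density of $N(0,\sigma^2\mathbf I_d)$.

**Step 1: An inequality for exponential weights.** Let $\mathbf v_1,\dots,\mathbf v_R\in\mathbb R^d$, let $x_1,\dots,x_R$ be independent standard exponentials, and define
$$a_j=\frac{\mathbf E\big[\nu(\sum_{i\ne j}x_i\mathbf v_i)\big]}{\mathbf E\big[\nu(\sum_ix_i\mathbf v_i)\big]},\qquad b_j=\frac{\mathbf E\big[x_j\,\nu(\sum_ix_i\mathbf v_i)\big]}{\mathbf E\big[\nu(\sum_ix_i\mathbf v_i)\big]}.$$
We claim that
$$a_jb_j\le1,\qquad\sum_jb_j\le R,\qquad\sum_j(1-a_jb_j)\le d.\tag{5}$$

Let $\mathbf G$ have columns $\mathbf v_j/\sigma$. Let $X$ have density proportional to $e^{-V}$ on $\mathbb R_+^R$, where $V(\mathbf x)=\sum_jx_j+\frac12\|\mathbf G\mathbf x\|^2$. Then $a_j$ is the density of $X_j$ at zero, and $b_j=\mathbf E[X_j]$. Log-concavity of the survival function gives $\mathbf P(X_j>s)\le e^{-a_js}$. Integrating over $s$ proves the first claim.

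Integration by parts in $x_j$ gives
$$\mathbf E[\partial_jV(X)]=a_j,\qquad\mathbf E[X_j\,\partial_jV(X)]=1.$$
Summing the second identity gives $\sum_jb_j+\mathbf E\|\mathbf GX\|^2=R$, which proves the second claim. The two identities also give
$$\sum_j(1-a_jb_j)=\sum_j\mathrm{Cov}\big(X_j,\partial_jV(X)\big)=\mathrm{tr}\big(\mathbf G\,\mathrm{Cov}(X)\,\mathbf G^\top\big).$$
If $V$ is replaced by $V+\frac\epsilon2\|\mathbf x\|^2$, the Brascamp–Lieb inequality bounds this trace by $\mathrm{tr}\big(\mathbf G(\mathbf G^\top\mathbf G+\epsilon\mathbf I)^{-1}\mathbf G^\top\big)\le d$. Letting $\epsilon\to0$ proves the third claim.

**Step 2: The density of a perturbed minimizer.** Assume for now that the $\phi_i$ are smooth, and subtract $\langle\zeta,\mathbf u\rangle$ from the objective, where $\zeta\sim\nu$ is independent of the weights. For $\mathbf w\ne0$, the map $\mathbf u\mapsto\sum_iw_i\nabla\phi_i(\mathbf u)$ is a diffeomorphism of $\mathbb R^d$. By a change of variables, as in Chaudhuri et al. (2011), the perturbed minimizer has density
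$$f_{\boldsymbol\alpha}(\mathbf u)=\mathbf E_{\boldsymbol\alpha}\Big[\nu\Big(\sum_iw_i\nabla\phi_i(\mathbf u)\Big)\det\Big(\sum_iw_i\nabla^2\phi_i(\mathbf u)\Big)\Big],$$
where $\mathbf E_{\boldsymbol\alpha}$ refers to weights of shapes $\boldsymbol\alpha$.

Fix $\mathbf u$. Write each Hessian as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant is $\sum_{|\boldsymbol\kappa|=d}c_{\boldsymbol\kappa}\mathbf w^{\boldsymbol\kappa}$ with all $c_{\boldsymbol\kappa}\ge0$. Put $J_{\boldsymbol\beta}=\mathbf E_{\boldsymbol\beta}[\nu(\sum_iw_i\nabla\phi_i(\mathbf u))]$. Absorbing each monomial into the Gamma densities gives
$$f_{\boldsymbol\alpha}(\mathbf u)=\sum_{|\boldsymbol\kappa|=d}c_{\boldsymbol\kappa}\,(\boldsymbol\alpha)_{\boldsymbol\kappa}\,J_{\boldsymbol\alpha+\boldsymbol\kappa},\qquad(\boldsymbol\alpha)_{\boldsymbol\kappa}=\prod_i\prod_{j=0}^{\kappa_i-1}(\alpha_i+j).\tag{6}$$
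Note that $(\mathbf 1_S)_{\boldsymbol\kappa}$ equals $\boldsymbol\kappa!=\prod_i\kappa_i!$ if $\operatorname{supp}\boldsymbol\kappa\subseteq S$, and is zero otherwise.

Fix $\boldsymbol\kappa$ and $S\supseteq\operatorname{supp}\boldsymbol\kappa$, and let $\boldsymbol\beta=\mathbf 1_S+\boldsymbol\kappa$. Apply Step 1 to the list containing $\beta_i$ copies of $\nabla\phi_i(\mathbf u)$, which has length $|S|+d$. Each $i$ in $F=S\setminus\operatorname{supp}\boldsymbol\kappa$ occurs once, and for these indices
$$a_i=J_{\boldsymbol\beta-\mathbf e_i}/J_{\boldsymbol\beta},\qquad b_i=J_{\boldsymbol\beta+\mathbf e_i}/J_{\boldsymbol\beta}.$$
Since $|F|\ge|S|-d$ and each term $1-a_jb_j$ is nonnegative, Eq. (5) gives
$$\sum_{i\in F}a_ib_i\ge|S|-2d,\qquad\sum_{i\in F}b_i\le|S|+d.\tag{7}$$

**Step 3: Proof of Eq. (2).** Take $S=[N]$. Write $a_i^{\boldsymbol\kappa},b_i^{\boldsymbol\kappa}$ for the ratios above, and put $\omega_{\boldsymbol\kappa}=c_{\boldsymbol\kappa}\,\boldsymbol\kappa!\,J_{\mathbf 1+\boldsymbol\kappa}$. By Eq. (6),
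$$f_{\mathbf 1}=\sum_{\boldsymbol\kappa}\omega_{\boldsymbol\kappa},\qquad f_{\mathbf 1-\mathbf e_i}=\sum_{\boldsymbol\kappa:\,\kappa_i=0}\omega_{\boldsymbol\kappa}a_i^{\boldsymbol\kappa},\qquad f_{\mathbf 1+\mathbf e_i}\ge\sum_{\boldsymbol\kappa:\,\kappa_i=0}\omega_{\boldsymbol\kappa}b_i^{\boldsymbol\kappa}.$$
Using Cauchy–Schwarz, then $\sqrt{ab}\ge ab$ for $ab\le1$, and then Eq. (7), we get
$$\sum_i\sqrt{f_{\mathbf 1-\mathbf e_i}f_{\mathbf 1+\mathbf e_i}}\ \ge\ \sum_{\boldsymbol\kappa}\omega_{\boldsymbol\kappa}\sum_{i:\,\kappa_i=0}a_i^{\boldsymbol\kappa}b_i^{\boldsymbol\kappa}\ \ge\ (N-2d)f_{\mathbf 1}.$$
Integrate over $\mathbf u$. The inequality $\mathrm{TV}(f,g)^2\le2(1-\int\sqrt{fg})$ shows that the squares of the $N$ distances sum to at most $4d$. Cauchy–Schwarz now gives Eq. (2) for the perturbed laws.

**Step 4: Proof of Eq. (3).** If $|S|>2d$, Eq. (7) provides an $i\in F$ with $a_i\ge(|S|-2d)/(|S|+d)$. Starting from $[N]$, remove such indices one at a time. We reach a set $S\supseteq\operatorname{supp}\boldsymbol\kappa$ of size $2d$ with
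$$J_{\mathbf 1+\boldsymbol\kappa}\le\Big(\prod_{j=2d+1}^N\frac{j+d}{j-2d}\Big)J_{\mathbf 1_S+\boldsymbol\kappa}=\binom{N+d}{3d}J_{\mathbf 1_S+\boldsymbol\kappa}.$$
Bound the right side by its sum over all sets $S\supseteq\operatorname{supp}\boldsymbol\kappa$ of size $2d$, multiply by $c_{\boldsymbol\kappa}\boldsymbol\kappa!$, and sum over $\boldsymbol\kappa$. By Eq. (6), this is Eq. (3) for the perturbed laws.

**Step 5: Removing the smoothing.** Convolve general $\phi_i$ with smooth probability densities whose supports shrink to the origin, and let $\sigma\to0$. Couple the perturbations by writing $\zeta$ as $\sigma$ times one standard Gaussian vector. For fixed nonzero weights, the objectives converge locally uniformly and share a modulus of strong convexity, so their minimizers converge. All the laws above therefore converge weakly. Total variation is lower semicontinuous under weak convergence, and inequalities between finite measures are preserved by it. ■

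## Appendix B. Proof of Lemma 6

We use the mapping and superposition theorems and the Mecke formula for Poisson processes (Last and Penrose, 2017). The last states that $\mathbf E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbf E f(x,\Pi\cup\{x\})\,\Lambda(dx)$ for $f\ge0$, where $\Lambda$ is the intensity of $\Pi$. Put
$$B=\lceil800(m+\ln(2/\delta))\rceil,\qquad b=\lceil4\ln(2nB/\delta)\rceil.$$
The matrix consists of $B$ independent blocks of $b$ rows, so $D=Bb$.

**Step 1: One block.** For each label $y$, take an independent Poisson process of times $s>0$ with rate $1/8$. Give each point an independent uniform mark $\xi$ on the unit sphere of $\mathbb R^b$. Column $y$ of the block is $\sum\xi/s$, summed over the points of $y$. Given the times, the terms are independent and centered, and their second moments are almost surely summable. The series therefore converges almost surely and in conditional mean square, to a limit that does not depend on the order of summation.

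Call a point a *candidate* if $s\le4$. There are finitely many. A candidate *fires* at $\mathbf u\in\mathbb R^b$ if $\|\mathbf u-\xi\|<1/2$. The block returns the label of the firing candidate whose mark has the largest first coordinate. It fails if no candidate fires.

**Step 2: An ideal output.** Fix $\mathbf p$, and rescale the times of each label with $p_y>0$ to $\tau=s/p_y$. The rescaled points form a Poisson process $\tau_1<\tau_2<\cdots$ of rate $1/8$, with uniform marks $\xi_i$. Their labels are i.i.d. from $\mathbf p$ and independent of all the $(\tau_i,\xi_i)$. This block of $\mathbf A\mathbf p$ equals
$$\mathbf v=\sum_i\xi_i/\tau_i.$$

Call a point *genuine* if $\tau\le4$. Genuine points are candidates, because $s=p_y\tau\le4$. Define the *ideal output* by applying the decoding rule at $\mathbf v$ to the genuine points only. Its choice of a point depends only on the $(\tau_i,\xi_i)$. Conditional on success, the ideal output therefore has law exactly $\mathbf p$.

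With probability $e^{-1/2}/32$, there is exactly one genuine point and it has $\tau_1\in[1,5/4]$. In that case $\|\xi_1/\tau_1-\xi_1\|\le1/5$. The sum over $\tau_i>4$ is independent of this event and has mean squared norm $\frac18\int_4^\infty\tau^{-2}d\tau=1/32$. By Markov's inequality, its norm is less than $3/10$ with probability at least $0.65$. Thus the ideal output succeeds with probability at least $1/100$.

**Step 3: Other candidates rarely fire.** A candidate that is not genuine has $4p_y<s\le4$. By the Mecke formula, the expected number of these with $\|\mathbf v-\xi\|\le1/2$ is
$$\sum_y\frac18\int_{4p_y}^4\mathbf P\Big(\big\|\mathbf v-(1-p_y/s)\xi\big\|\le\tfrac12\Big)\,ds,$$
where $\xi$ is now uniform and independent of $\mathbf v$. Here $1-p_y/s\ge3/4$. The event forces $\mathbf v\ne0$, and an acute angle between $\xi$ and $\mathbf v$ with sine at most $2/3$. Hence $\langle\xi,\mathbf v/\|\mathbf v\|\rangle\ge\sqrt5/3$. For a unit vector $\mathbf e$ and $t\in[0,1)$, the cap $\{\langle\xi,\mathbf e\rangle\ge t\}$ has measure at most $e^{-bt^2/2}$ (Ball, 1997). The expected number is thus at most $ne^{-b/4}\le\delta/(2B)$.

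Almost surely no genuine point has $\|\mathbf v-\xi\|=1/2$. Indeed, given their number, the genuine times can be taken i.i.d. uniform, and with everything else fixed, $\|\mathbf v-\xi\|^2$ is a nonconstant quadratic in the reciprocal of that point's time. So, except with probability $\delta/(2B)$, the block returns its ideal output throughout a neighborhood of $\mathbf v$.

**Step 4: All blocks.** Let $\mathrm{dec}$ return the first $m$ successful outputs, padded with a fixed label if necessary. Let $Y_1,\dots,Y_m$ be the first $m$ successful ideal outputs, padded with fresh draws from $\mathbf p$. These are i.i.d. from $\mathbf p$. The number of ideal successes is binomial with mean at least $8(m+\ln(2/\delta))$. By the Chernoff bound, it is less than $m$ with probability at most $\delta/2$. A union bound with Step 3 completes the proof. ■

## Appendix C. Proof of Lemma 7

Number the pointers $1,\dots,M$, and identify each with its number in this proof. Put $c_y=a$ if $y$ is the pointer $a$, and $c_y=0$ if $y$ is a datum. For each label $y$ and sign $b$, choose a smooth compactly supported function $\theta_{y,b}:\mathbb R\to[-1,1]$ that equals $U(y,(a,b))$ on $[a-\frac14,a+\frac14]$ for every pointer $a$. Let $R\ge1$ bound all the $|\theta_{y,b}''|$.

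Let $H(s)=\max_{|\lambda|\le2}(\lambda s-\lambda^2/2)$ be the Huber function, which equals $s^2/2$ on $[-2,2]$. For $\mathbf u=(x,v_{+1},v_{-1})$, define
$$\psi(y,\mathbf u)=|x-c_y|+\frac1{24RM}\sum_{b=\pm1}\Big(Rx^2+H\big(v_b-\theta_{y,b}(x)\big)\Big).$$
Each summand is a maximum of functions $Rx^2-\lambda\theta_{y,b}(x)+\lambda v_b-\lambda^2/2$ with $|\lambda|\le2$, and these are convex. Thus $\psi$ is convex. It is also nonnegative and coercive.

If $|x-a|<1/4$ for a pointer $a$, let $\mathrm{pred}$ choose among $(a,+1)$, $(a,-1)$ and $\bot$ according to the largest of $v_{+1}$, $v_{-1}$ and $3/4$, with ties broken in a fixed order. Otherwise predict $\bot$.

Fix $\mathbf p$. By coercivity, it suffices to show that $\mathrm{pred}$ is optimal near every minimizer $(x^*,\mathbf v^*)$ of $\Psi_{\mathbf p}$. The function $v\mapsto\mathbf E[H(v-\theta_{Y,b}(x^*))]$ has derivative $v-\mathbf E[\theta_{Y,b}(x^*)]$ on $[-1,1]$. Its derivative is negative to the left of this interval and positive to the right. Hence $v_b^*=\mathbf E[\theta_{Y,b}(x^*)]$, and so
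$$|x^*-a|\le\tfrac14\quad\Longrightarrow\quad v_b^*=\mathbf E[U(Y,(a,b))].\tag{8}$$
Write $p_a$ for the mass of the pointer $a$. The expected utility of $(a,b)$ is at most $p_a+(1-p_a)/4$, which is less than $3/4$ when $p_a<2/3$.

Suppose every $p_a<2/3$. Then $\bot$ is optimal. If $|x^*-a|\le1/4$ for some $a$, Eq. (8) gives $v_b^*<3/4$ for both signs, so $\mathrm{pred}=\bot$ nearby. Otherwise $\mathrm{pred}=\bot$ nearby by definition.

Suppose instead that $p_a\ge2/3$. Then $\mathbf E|x-c_Y|\ge\mathbf E|a-c_Y|+|x-a|/3$. For fixed $\mathbf v$, the rest of $\Psi_{\mathbf p}$ is convex in $x$, with derivative $4Ra/(24RM)\in[0,1/6]$ at $x=a$. Therefore $x^*=a$. All optimal predictions lie among $(a,\pm1)$ and $\bot$, and by Eq. (8) their scores at the minimizer are their true expected utilities. A maximizer of sufficiently close scores maximizes the true scores, so $\mathrm{pred}$ is optimal nearby. ■

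## Appendix D. Proof of Theorem 2(b) and (c)

Let $g=\lfloor d/3\rfloor$, and let $M$ be the largest power of two with $2Mg\le n$, so that $M>n/(4g)$. The labels are pairs $(j,y)$ of a block $j\in[g]$ and a label $y$ of $\ell_0$. Any remaining labels duplicate an existing one. The predictions are tuples $\mathbf t=(t_1,\dots,t_g)$, and
$$\ell((j,y),\mathbf t)=\ell_0(y,t_j).$$
Give each block its own three coordinates and the surrogate of Lemma 7, and ignore any spare coordinates. A minimizing sequence is minimizing in each block of positive mass. This surrogate is therefore calibrated over $\Delta_n$.

For a distribution $q$ on data labels, write $\widehat q(a)=\sum_zq_z\chi_a(z)$. Consider the distribution on one block that gives mass $7/8$ to the pointer $a$ and distributes the rest according to $q$. The prediction $(a,b)$ has utility $7/8+b\widehat q(a)/32$, and all other predictions have utility at most $3/4$. Given a prediction, put $\beta=b$ if it is $(a,b)$, and $\beta=0$ otherwise. Its regret is at least
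$$\frac{|\widehat q(a)|-\beta\,\widehat q(a)}{64}.\tag{9}$$

**Proof (of part (b))** Let $s=\lfloor(640\eta)^{-2}\rfloor\ge1$. Then
$$64\eta\le\frac{0.1}{\sqrt s},\qquad\frac Ms\ge307200\,\frac{n\eta^2}d\ge307200.\tag{10}$$

**Step 1: The distribution $\pi$.** Let $Z=(z_{ji})_{j\in[g],\,i\in[s]}$ have independent uniform entries in $G$, and let $\mathbf q^Z$ be the empirical distribution of the $gs$ data labels $(j,z_{ji})$. Form $\mathbf q$ as in Lemma 8, with $\rho=1/10$. Independently draw $a$ uniformly from $G$. Let $\mathbf p$ give mass $7/(8g)$ to the pointer $a$ in each block, and equal $\mathbf q/8$ on the data labels. Let $\pi$ be the law of $\mathbf p$.

Suppose $\mathbf A\in\mathbb R^{D\times n}$ and $\mathrm{pred}$ satisfy $\mathbf E_\pi[\mathrm{reg}_{\mathbf p}(\mathrm{pred}(\mathbf A\mathbf p))]\le\eta$. This holds whenever the least-squares surrogate has $\mathbf E_\pi[\mathrm{res}]\le\eta$. Put $V=\mathbf A\mathbf q$. The vector $\mathbf A\mathbf p$ is a function of $(V,a)$. So $V$ determines, for each block $j$, the entire function $a\mapsto\beta_j(a)\in\{0,\pm1\}$ appearing in Eq. (9). We discard the nonnegative regret at $a=0$ and reset $\beta_j(0)=0$.

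**Step 2: The predictions correlate with $Z^0$.** Every block has mass $1/g$. The data distribution $q_j$ in block $j$ satisfies
$$\widehat q_j(a)=0.9\sum_{l\ge0}10^{-l}F_j^l(a),\qquad F_j^l(a)=\frac1s\sum_i\chi_a(z^l_{ji}).$$
For fixed $a\ne0$, the $F_j^l(a)$ are independent averages of $s$ uniform signs. Their second and fourth moments give $(3s)^{-1/2}\le\mathbf E|F_j^l(a)|\le s^{-1/2}$. By Jensen's inequality, $\mathbf E|\widehat q_j(a)|\ge0.9/\sqrt{3s}$. The terms with $l\ge1$ contribute at most $0.1/\sqrt s$ to $\mathbf E[\beta_j(a)\widehat q_j(a)]$.

Put $\Gamma=\frac1g\sum_j\mathbf E[\beta_j(a)F_j^0(a)]$. Since $\mathbf P(a\ne0)\ge0.9$, Eq. (9) gives
$$64\eta\ge\frac{0.81}{\sqrt{3s}}-\frac{0.1}{\sqrt s}-0.9\,\Gamma.$$
By Eq. (10), $\Gamma\ge1/(4\sqrt s)$.

**Step 3: Short lists.** From now on write $z_{ji}=z^0_{ji}$. Let $\widetilde\beta_j(z)=\frac1M\sum_a\beta_j(a)\chi_a(z)$. By Parseval's identity, $\sum_z\widetilde\beta_j(z)^2\le1$. The set
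$$B_j=\big\{z:\widetilde\beta_j(z)\ge1/(8\sqrt s)\big\}$$
is thus a function of $V$ with at most $64s$ elements. Let $N_j$ count the indices $i$ with $z_{ji}\in B_j$. Let $R_j$ count the ordered pairs $i\ne i'$ with $z_{ji}=z_{ji'}$, so that $\mathbf E[R_j]\le s^2/M$. The squared multiplicities of the elements of $B_j$ sum to at most $N_j+R_j$. Averaging over $a$ and applying Cauchy–Schwarz,
$$\mathbf E_a[\beta_j(a)F_j^0(a)]=\frac1s\sum_i\widetilde\beta_j(z_{ji})\le\frac1{8\sqrt s}+\frac{\sqrt{N_j+R_j}}s.$$
Step 2 and Jensen's inequality now give
$$\frac1g\sum_j\mathbf E[N_j]\ge\frac s{64}-\frac{s^2}M\ge\frac s{128}.$$
The probabilities $\theta_{ji}=\mathbf P(z_{ji}\in B_j)$ therefore have average at least $1/128$.

**Step 4: Counting information.** If $z_{ji}$ and $V$ were independent, the event $z_{ji}\in B_j$ would have probability at most $\theta_0=64s/M$. Data processing for relative entropy, together with $(1-\theta)\ln(1-\theta)\ge-\theta$, gives
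$$I(z_{ji};V)\ge\theta_{ji}\ln\frac{\theta_{ji}}{e\theta_0}.$$
The right side is convex in $\theta_{ji}$ and increasing above $\theta_0$, and $\theta_0<1/128$ by Eq. (10). Since the $z_{ji}$ are independent, Lemma 8 and Eq. (10) yield
$$D\ln10\ \ge\ I(Z^0;V)\ \ge\ \sum_{j,i}I(z_{ji};V)\ \ge\ \frac{gs}{128}\ln\frac M{8192\,e\,s}\ \ge\ \frac{gs}{128}\ln\frac{n\eta^2}d.$$
Finally, $g\ge d/5$ and $s\ge\frac12(640\eta)^{-2}$. Hence $D\ge c\,d\eta^{-2}\ln(n\eta^2/d)$ for an absolute constant $c>0$. ■

**Proof (of part (c))** Take $d=3$, so that $g=1$ and $M>n/4$. If $D\le n/8$, then $D+1\le M/2$. Restrict $\mathbf A$ to the data labels, and let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\ker\mathbf A\cap\mathbf 1^\perp$. This subspace has dimension at least $M/2$. The vectors $\chi_a/\sqrt M$ form an orthonormal basis, so for some $a$ the vector $\mathbf x=\Pi\chi_a$ has $\|\mathbf x\|^2\ge M/2$. Necessarily $a\ne0$.

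Normalize the positive and negative parts of $\mathbf x$ to distributions $q^+$ and $q^-$. Then $\mathbf Aq^+=\mathbf Aq^-$, and
$$\widehat{q^+}(a)-\widehat{q^-}(a)=\frac{2\|\mathbf x\|^2}{\|\mathbf x\|_1}\ge\frac{2\|\mathbf x\|}{\sqrt M}\ge\sqrt2.$$
Since $\chi_a$ takes both signs, there is a distribution $q^0$ with $\widehat{q^0}(a)=-\frac12\big(\widehat{q^+}(a)+\widehat{q^-}(a)\big)$. The two distributions $\frac12(q^\pm+q^0)$ have the same image under $\mathbf A$. Their coefficients at $a$ are opposite and have magnitude at least $\sqrt2/4$. Combine each with mass $7/8$ on the pointer $a$. The two resulting distributions receive the same prediction, and by Eq. (9) its regret on one of them is at least $\sqrt2/256>1/200$. ■

## Appendix E. Proof of Theorem 9

We may assume that $\mathcal P$ is nonempty. Let $T$ be the set of values of $t^*$ on $\mathcal P$, and choose $\mathbf p_t\in\mathcal P$ with $t^*(\mathbf p_t)=t$ for each $t\in T$. Put $N_0=\lceil4n/\sigma^2\rceil$ and $N=N_0+2d$.

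**Step 1: A surrogate that identifies $t$.** Draw $t$ uniformly from $T$, draw $N$ i.i.d. labels from $\mathbf p_t$, and form $\mathbf q$ as in Eq. (4). Then
$$\mathbf E\|\mathbf q-\mathbf p_t\|^2\le\mathbf E\sum_i(w_i/W)^2=\frac2{N+1}.$$
By Markov's inequality, the event $\mathcal E=\{\|\mathbf q-\mathbf p_t\|_1\le\sigma\}$ has probability at least $1/2$. On $\mathcal E$, differences of expected losses change by at most $\sigma<\gamma$, so $t$ is the unique optimal prediction for $\mathbf q$.

Apply the hypothesis to the law of $\mathbf q$ given $\mathcal E$. We obtain a $d$-dimensional convex surrogate for which $T_{\mathbf q}=\{t\}$ with unconditional probability at least $1/4$. Define $t_\lambda$ as in the proof of Theorem 5. By Fatou's lemma, there is a $\lambda>0$ with $\mathbf P(t_\lambda(\mathbf q)=t)\ge1/5$.

**Step 2: Counting predictions.** For $\mathbf y\in[n]^{2d}$, let $Q_{\mathbf y}$ be the law of $t_\lambda$ applied to the exponentially weighted empirical distribution of $\mathbf y$. By Eq. (3), for every $t$ and every realization of the labels,
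$$\mathbf P_{\mathbf w}\big(t_\lambda(\mathbf q)=t\big)\le\binom{N+d}{3d}\binom N{2d}\sum_{\mathbf y\in[n]^{2d}}Q_{\mathbf y}(t).$$
Average over the labels and sum over $t\in T$. Using $\binom{N_0+j}j\le(N_0+1)^j$ and $n\le N_0+1\le6n/\sigma^2$, we get
$$\frac{|T|}5\le\binom{N_0+3d}{3d}\binom{N_0+2d}{2d}\,n^{2d}\le(6n/\sigma^2)^{7d}.$$
Thus $|T|\le K$.

**Step 3: The two surrogates.** Let $h$ minimize the empirical loss over $T$ on $m$ labels. For $\mathbf p\in\mathcal P$, Hoeffding's inequality shows that $h$ differs from $t^*(\mathbf p)$ with probability at most $Ke^{-m\gamma^2/2}\le\delta/2$. Proposition 3 gives the quantile surrogate. If $m\le n$, Lemma 6 with failure probability $\delta/2$ gives the least-squares surrogate. Its dimension is $O(m\log(n/\delta))$, because $\ln(1/\delta)\le m$. If $m>n$, use the identity matrix. ■
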